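# All Rates of Benchmark-Proper Comparative Learning on Countable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In benchmark-proper comparative learning, examples are labeled by a source class, and the learner must return a nearly optimal member of a benchmark class. The known sample complexity bounds are linear or quadratic in $t=1/\epsilon$, and Ashkezari and Urner left the characterization of rates open. We determine which finite rates occur over countable domains and label sets. We work at constant confidence, up to polylogarithmic factors in $t$ and constant rescalings of $t$, and we count sublinear rates as linear. Under these conventions, $f$ and $g$ are the randomized and deterministic rates of some pair of classes exactly when $f\le g$ and both $f(t)/t$ and $g(t)/t$ are nondecreasing. Total binary classes obey exactly one more constraint: both rates are linear, or both are at least quadratic. Every behavior permitted above this gap occurs with a source class consisting of one function. Partial classes, or a third label, fill the gap completely.

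**Keywords:** comparative learning, proper learning, sample complexity, lower bounds

## 1. Introduction

Binary PAC learning has two basic rates. For a class of finite VC dimension, the number of examples needed for excess error $\epsilon$ grows essentially like $1/\epsilon$ when the labels come from the class, and like $1/\epsilon^2$ when they are arbitrary. *Comparative learning* (Hu and Peale, 2023) assigns the two roles of the class to different classes. A *source class* restricts the labels, and a *benchmark class* sets the error to compete with. A learner is *benchmark-proper* if its output lies in the benchmark class, as when a teacher model is distilled into a student of a prescribed form.

Ashkezari and Urner (2025) began the study of benchmark-proper learners. They proved a quadratic upper bound when the *one-sided mutual graph dimension* is finite, and a quadratic lower bound when the two classes have a *mutual star*. They showed that linear and quadratic rates both occur and left a full characterization open. Their results do not say whether any other rate is possible.

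Several lines of work bear on this question. For deterministic labels and unrestricted learners, the diameter of a total binary VC class separates the two basic rates (Ben-David and Urner, 2014; see also Bousquet and Zhivotovskiy, 2021; Ben-David et al., 2026a). Proper learning with a known labeling was studied by Ben-David and Ben-David (2011), and it is equivalent to the EMX problem of Ben-David et al. (2019). Proper multiclass learning can be impossible for learnable classes (Daniely and Shalev-Shwartz, 2014), and its feasibility can be independent of ZFC (Asilis et al., 2025). Arbitrarily slow rates are known in distribution learning (Lechner and Ben-David, 2024). Randomized and deterministic proper learners are known to differ when only positive examples are observed (Ben-David et al., 2026b,c). To our knowledge, the set of possible benchmark-proper rates has not been determined.

We determine this set over countable domains, jointly for randomized and deterministic learners. There are three constraints, and we construct a pair of classes for every behavior that they permit.

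**Overview and Summary of Contributions**

All results concern countable domains and label sets, finite sample complexities, and constant confidence. Rates are functions of $t=1/\epsilon$, compared up to polylogarithmic factors and constant rescalings of $t$. Sublinear rates count as linear.

- In Section 3 we prove the constraints. The randomized rate is at most the deterministic rate. Each rate divided by $t$ is nondecreasing. For total binary classes, no rate lies strictly between linear and quadratic, and mutual stars decide on which side a pair falls.

- In Section 4 we show that there are no further constraints. For example, a total binary pair with a known labeling can have rate $t^3$, or rate $2^t$. It can also have randomized rate $t^2$ and deterministic rate $2^{2^t}$. An improper learner needs no examples for these pairs.

- The gap disappears for partial binary classes and for total classes with three labels. In particular, the rate $t^{3/2}$ occurs. The same classification holds for ordinary proper realizable learning of a partial binary class, or of a total class with countably many labels.

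## 2. Formal Setup

The domain $\mathcal X$ and label set $\mathcal Y$ are countable. A hypothesis is a function $h:\mathcal X\to\mathcal Y\cup\{\star\}$, and it is *total* if it never takes the value $\star$. Its error set is $\mathrm{err}(h)=\{(x,y)\in\mathcal X\times\mathcal Y:h(x)\ne y\}$. We say that $h$ *fits* a set of examples if it errs on none of them. For a distribution $P$ on examples and a nonempty class $\mathcal H$, let
$$\mathcal L_P(h)=P(\mathrm{err}(h)),\qquad \mathrm{opt}_P(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L_P(h).$$
We write $\log$ for the binary logarithm. Appendix A states the standard results that we use.

### 2.1. The Comparative Learning Framework

Fix a source class $\mathcal S$ and a benchmark class $\mathcal B$. A distribution $P$ is *source-realizable* if $\mathrm{opt}_P(\mathcal S)=0$. By countability, this holds exactly when every finite subset of $\mathrm{supp}(P)$ is fitted by some source. In that case every distribution supported inside $\mathrm{supp}(P)$ is source-realizable too. The *excess loss* of $b\in\mathcal B$ is $\mathcal L_P(b)-\mathrm{opt}_P(\mathcal B)$.

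**Definition 1 (Benchmark-Proper Sample Complexity)** *Let $\mathrm n^{\rm rand}(\epsilon)$ be the least $n$ for which some randomized learner has the following guarantee. Given $n$ independent examples from any source-realizable distribution, it returns a member of $\mathcal B$ whose excess loss is at most $\epsilon$ with probability at least $7/8$. Define $\mathrm n^{\rm det}(\epsilon)$ in the same way for deterministic learners. The learner may depend on $\epsilon$.*

The *mutual VC dimension* $\mathrm{vc}(\mathcal S,\mathcal B)$ of two binary classes is the largest size of a set shattered by both. The *one-sided mutual graph dimension* $d_G^{\rightarrow}(\mathcal S,\mathcal B)$ is the largest size of a set of examples that is fitted by a source and shattered by $\{\mathrm{err}(b):b\in\mathcal B\}$.

**Definition 2 (Mutual Star, due to Ashkezari and Urner (2025))** *A mutual star is a finite set $K$ of at least two examples such that some source fits $K$, no benchmark fits $K$, and every proper subset of $K$ is fitted by some benchmark.*

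This is a two-class version of the hollow star of Bousquet et al. (2020). The following results are our point of departure.

**Theorem 3 (Hu and Peale (2023), Theorem 3.1; Ashkezari and Urner (2025), Theorems 4 and 10)**

1. *A pair of binary classes is learnable by unrestricted learners if and only if $\mathrm{vc}(\mathcal S,\mathcal B)<\infty$.*
2. *Every pair satisfies $\mathrm n^{\rm det}(\epsilon)=\tilde O\big((d_G^{\rightarrow}(\mathcal S,\mathcal B)+1)/\epsilon^2\big)$.*
3. *If the pair has a mutual star $K$, benchmark-proper learning requires $\Omega(1/(|K|\epsilon^2))$ examples for small $\epsilon$.*

### 2.2. Rates

**Definition 4 (Rates)** *The rates of a pair are the functions*
$$R^{\rm rand}(t)=t+\mathrm n^{\rm rand}(1/t),\qquad R^{\rm det}(t)=t+\mathrm n^{\rm det}(1/t),\qquad t\ge1.$$
*For nondecreasing $u,v:[1,\infty)\to[1,\infty)$, write $u\preceq v$ if some $C\ge1$ satisfies $u(t)\le Cv(Ct)\log^C(2t)$ for all $t$. Write $u\approx v$ if $u\preceq v$ and $v\preceq u$. A function $f:[1,\infty)\to[1,\infty)$ is* superlinear *if $f(t)/t$ is nondecreasing.*

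The added term $t$ identifies all sublinear behaviors with the linear rate. Our main result is the following classification.

**Theorem 5** *Consider pairs of classes over countable domains and label sets for which $\mathrm n^{\rm det}(\epsilon)$ is finite for every $\epsilon>0$. Up to $\approx$:*

1. *The possible values of $(R^{\rm rand},R^{\rm det})$ are exactly the pairs $(f,g)$ of superlinear functions with $f\le g$.*
2. *For total binary classes, the possible values are exactly those pairs in part 1 for which either $f(t)=g(t)=t$ for all $t$, or $f(t)\ge t^2$ for all $t$.*

For instance, $(t^\alpha,t^\beta)$ occurs exactly when $1\le\alpha\le\beta$. It occurs for total binary classes exactly when $\alpha=\beta=1$ or $2\le\alpha\le\beta$. A rate need not have an exponent at all: a superlinear function can repeatedly jump to a very large value and then grow linearly until it meets $t^2$ again.

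The pair $(t,t)$ is attained when $\mathcal S=\mathcal B$ is a singleton. The rest of Theorem 5 follows from Theorems 7 and 13 below. Both use a standard estimate.

**Lemma 6** *Let $Q$ be a distribution, and let $\mathcal F$ be a finite family of sets with $p=\min_{E\in\mathcal F}Q(E)$. Let $\hat E\in\mathcal F$ have the least empirical mass on $n$ independent draws from $Q$. If $E\in\mathcal F$ has mass $p+\Delta>p$, then*
$$\Pr[\hat E=E]\le\exp\left(-\frac{n\Delta^2}{4(p+\Delta)}\right).$$
*Hence $Q(\hat E)\le p+\epsilon$ with probability at least $1-\delta$ whenever $n\ge4(p+\epsilon)\epsilon^{-2}\ln(|\mathcal F|/\delta)$.*

**Proof** Fix $E^*\in\mathcal F$ of mass $p$, and put $a=Q(E\setminus E^*)$ and $a'=Q(E^*\setminus E)$. Let $\xi=1_E-1_{E^*}$. Selecting $E$ requires the sample sum of $\xi$ to be nonpositive. By Markov's inequality, this has probability at most
$$\inf_{0<u\le1}(\mathbb E u^\xi)^n=\big(1-(\sqrt a-\sqrt{a'})^2\big)^n.$$
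Since $a-a'=\Delta$ and $a\le p+\Delta$, we have $(\sqrt a-\sqrt{a'})^2\ge\Delta^2/(4(p+\Delta))$. This quantity increases with $\Delta$, so a union bound gives the second claim. ∎

## 3. Constraints on Proper Comparative Learning

This section proves the necessary conditions in Theorem 5.

**Theorem 7** *If $\mathrm n^{\rm det}(\epsilon)$ is finite for all $\epsilon>0$, there are superlinear functions $f\le g$ with $R^{\rm rand}\approx f$ and $R^{\rm det}\approx g$. If the pair has a mutual star, we can take $f(t)\ge t^2$. If it is total and binary and has no mutual star, we can take $f(t)=g(t)=t$.*

### 3.1. The gap between linear and quadratic rates

We first give a short proof of the known lower bound for mutual stars, to make explicit that it covers randomized learners.

**Lemma 8** *If $K$ is a mutual star, then $\mathrm n^{\rm rand}(\epsilon)\ge1/(32|K|\epsilon^2)$ for $\epsilon\le1/(4|K|)$.*

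**Proof** Let $u=1/|K|$, and choose distinct $z_1,z_2\in K$. Let $P_1$ give mass $u-2\epsilon$ to $z_1$, mass $u+2\epsilon$ to $z_2$, and mass $u$ to every other member of $K$. Define $P_2$ by exchanging $z_1$ and $z_2$.

A benchmark has excess loss at most $\epsilon$ under $P_j$ only if its sole error on $K$ is $z_j$. A successful learner therefore forces the total variation distance between $P_1^n$ and $P_2^n$ to be at least $3/4$. Pinsker's inequality gives $n\,\mathrm{KL}(P_1\|P_2)\ge1$, while
$$\mathrm{KL}(P_1\|P_2)=4\epsilon\ln\frac{u+2\epsilon}{u-2\epsilon}\le\frac{32\epsilon^2}{u}.\qquad∎$$

Call an example *attainable* if some benchmark fits it, and let $\mathrm{Att}$ be the set of attainable examples. Every benchmark satisfies
$$\mathcal L_P(b)=1-P(\mathrm{Att})+P(\mathrm{Att}\cap\mathrm{err}(b)).\tag{1}$$

**Lemma 9** *Suppose that there is no mutual star. Then every finite set of attainable examples that is fitted by a source is also fitted by a benchmark. Under any source-realizable $P$, the excess loss of $b$ equals $P(\mathrm{Att}\cap\mathrm{err}(b))$.*

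**Proof** A minimal counterexample to the first claim has at least two elements, so it is a mutual star. Apply the first claim to finite subsets exhausting $\mathrm{Att}\cap\mathrm{supp}(P)$. This gives $\mathrm{opt}_P(\mathcal B)=1-P(\mathrm{Att})$, and (1) gives the second claim. ∎

The next learner takes care of all points up to the largest one observed. This device is familiar from EMX learning over $\mathbb N$ (Ben-David et al., 2019).

**Lemma 10** *If a total binary pair has no mutual star and $d=\mathrm{vc}(\mathcal S,\mathcal B)<\infty$, then $\mathrm n^{\rm det}(\epsilon)=O((d+1)\log(2/\epsilon)/\epsilon)$.*

**Proof** Identify $\mathcal X$ with a subset of $\mathbb N$. Let $\mathcal X_1$ consist of the points at which the benchmarks take both values. By Lemma 9, on each finite subset of $\mathcal X_1$, every source agrees with some benchmark. Hence $\mathcal S|_{\mathcal X_1}$ has VC dimension at most $d$.

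Choose a source $\hat s$ that fits the sample, and let $x_{\max}$ be the largest sampled point. Return a benchmark that agrees with $\hat s$ on $\{x\in\mathcal X_1:x\le x_{\max}\}$. Outside $\mathcal X_1$, every benchmark fits every attainable example. By Lemma 9, the excess loss is therefore at most
$$P(x\in\mathcal X_1,\ \hat s(x)\ne y)+P(x>x_{\max}).$$
Both events miss the sample. They belong to families of VC dimension at most $d$ and $1$, respectively. The $\epsilon$-net theorem gives the bound. ∎

### 3.2. Trading accuracy for sample size

In this subsection, let $\kappa=2$ if the pair has a mutual star and $\kappa=1$ otherwise. By Lemma 8 and Definition 4,
$$t^\kappa=O(R^{\rm rand}(t)).\tag{2}$$

We use the following *validation* step. Suppose that one of $M$ given benchmarks has excess loss at most $\epsilon$. Then $O(\epsilon^{-\kappa}\log(2M/\delta))$ fresh examples suffice to select one with excess loss at most $2\epsilon$, with probability at least $1-\delta$. To see this, apply Lemma 6 to the sets $\mathrm{Att}\cap\mathrm{err}(b)$. When $\kappa=1$, Lemma 9 shows that their minimum mass is at most $\epsilon$.

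We now show that relaxing the accuracy by a factor of $k$ saves nearly a factor of $k$ in sample size. The idea is to pad the sample with copies of one example. The random positions of the padding are generated from the data, so the argument also applies to deterministic learners. Extracting randomness from the order of independent observations goes back to von Neumann (1951); see also Gabizon and Hassidim (2010).

**Lemma 11** *Let $\mathrm n$ denote either $\mathrm n^{\rm rand}$ or $\mathrm n^{\rm det}$. For $0<\epsilon\le1/4$ and every integer $k\ge1$,*
$$\mathrm n(4\epsilon)=O\left(\left(\frac{\mathrm n(\epsilon/k)}{k}+\epsilon^{-\kappa}\right)\log\frac k\epsilon\right),$$
*with an absolute implied constant.*

**Proof** Let $\mathcal A$ achieve accuracy $\epsilon/k$ with $n=\mathrm n(\epsilon/k)$ examples. Fix a source-realizable $P$ and a benchmark $b^*$ with excess loss at most $\epsilon$. If $\mathcal L_P(b^*)\ge1-\epsilon$, every benchmark has excess loss at most $2\epsilon$. We may therefore assume that $b^*$ is correct on mass greater than $\epsilon$.

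*Choosing the padding.* Call $z\in\mathrm{supp}(P)$ *good* if $b^*$ fits $z$ and no other attainable example has mass greater than $2/3$. The good examples have total mass at least $\epsilon$. Indeed, if an attainable example has mass greater than $2/3$, then $\mathcal L_P(b^*)<1/3+\epsilon<2/3$, so that example is good. Otherwise every example in the support that $b^*$ fits is good.

Fix a good $z$. Let $Q$ be the distribution obtained from $P$ by replacing every unattainable example with $z$. Put
$$p=1-Q(z),\qquad Q'=(1-1/k)D_z+Q/k,$$
where $D_z$ is the point mass at $z$. The distribution $Q'$ is source-realizable. Moreover,
$$\mathcal L_{Q'}(b)\ge P(\mathrm{Att}\cap\mathrm{err}(b))/k$$
for every benchmark $b$, with equality for $b^*$. By (1), excess loss at most $\epsilon/k$ under $Q'$ implies excess loss at most $2\epsilon$ under $P$.

If $p\le\epsilon$, any benchmark that fits $z$ already has excess loss at most $\epsilon$ under $P$. For $p>\epsilon$, we simulate a sample from $Q'$ without knowing $p$.

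*Simulating the sample.* Fix a linear order on the examples. To obtain a fair bit, draw pairs from $Q$ until the two entries differ, and report whether the first is smaller. Every atom of $Q$ has mass at most $\max\{1-p,2/3\}\le1-p/3$. Thus one bit costs at most $6/p$ draws in expectation.

The simulation proceeds in independent rounds:

1. Draw from $Q$ until an example $w\ne z$ appears. Let $T$ be the number of draws.
2. Use fresh fair bits to generate $T'$, distributed as a sum of $T$ independent geometric variables on $\{1,2,\dots\}$ with mean $k$.
3. Emit $T'-1$ copies of $z$, followed by $w$.

The variable $T'$ is geometric with success probability $p/k$ and is independent of $w$. Hence the emitted examples are independent with distribution $Q'$.

Given $T$, the entropy of $T'$ is at most $\log(ekT)$. By the Knuth–Yao theorem and Jensen's inequality, step 2 needs at most $\log(ek/p)+2$ bits in expectation. A round therefore uses $O(\log(k/\epsilon)/p)$ draws in expectation. The number of rounds needed to emit $n$ examples is a stopping time with mean at most $1+np/k$. By Wald's identity, the expected total number of draws is
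$$O\big((n/k+1/\epsilon)\log(k/\epsilon)\big).$$
Abort the simulation if it exceeds eight times this bound, and otherwise apply $\mathcal A$ to its output. With probability at least $3/4$, this returns a benchmark with excess loss at most $2\epsilon$ under $P$.

*The learner.* Draw $\lceil4/\epsilon\rceil$ examples. For each attainable example $z$ among them, list one benchmark that fits $z$, together with the outputs of three independent runs of the procedure above. Use the same three batches of data for all choices of $z$.

A good $z$ is drawn except with probability $e^{-4}$. For the first such $z$, the list contains a benchmark of excess loss at most $2\epsilon$, except with probability $1/64$. Validate the $O(1/\epsilon)$ candidates with failure probability $1/16$. The total failure probability is below $1/8$, and the learner is deterministic whenever $\mathcal A$ is. ∎

**Proof** [Proof of Theorem 7] For either rate $R$, define
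$$\bar R(t)=t\sup_{1\le s\le t}\frac{R(s)}s.$$
This function is superlinear and at least $R$, and $\bar R^{\rm rand}\le\bar R^{\rm det}$. For $1\le s\le t$, apply Lemma 11 with $\epsilon=1/(4s)$ and $k=\lfloor t/s\rfloor\ge t/(2s)$. It gives
$$\frac ts R(s)=O\big((R(4t)+t^\kappa)\log(4t)\big).$$
Together with (2), this proves $\bar R\approx R$.

If there is a mutual star, multiplying both functions $\bar R$ by a suitable constant makes them at least $t^2$. If the pair is total and binary and has no mutual star, its mutual VC dimension is finite by Theorem 3. Lemma 10 then gives $R^{\rm rand}\approx R^{\rm det}\approx t$. ∎

**Remark 12** *If $d_G^{\rightarrow}(\mathcal S,\mathcal B)<\infty$, only the rates $t$ and $t^2$ occur. With a mutual star, use Theorem 3 and Lemma 8. Without one, Lemma 9 shows that empirical risk minimization fits all attainable sample examples. The error sets restricted to $\mathrm{Att}\cap\mathrm{supp}(P)$ have VC dimension at most $d_G^{\rightarrow}$, so the $\epsilon$-net theorem gives a linear rate. All other rates thus require infinite one-sided mutual graph dimension.*

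## 4. Proper Comparative Learning at Prescribed Rates

We now prove that every behavior permitted by Theorem 7 occurs.

**Theorem 13** *Let $f\le g$ be superlinear. There is a pair of classes on a countable domain such that, for all $t\ge128$ and an absolute constant $C$,*
$$f(t/128)\le\mathrm n^{\rm rand}(1/t)\le Cf(16t)\log^4t,$$
$$g(t/128)\le\mathrm n^{\rm det}(1/t)\le Cg(16t)\log^4t.$$
*The pair can be chosen in any of the following forms:*

1. *Both classes are total and binary and $|\mathcal S|=1$, provided that $f(t)\ge t^2$ for all $t$.*
2. *$\mathcal S=\mathcal B$ is a partial binary class.*
3. *Both classes are total, with labels in $\{0,1,2\}$.*
4. *$\mathcal S=\mathcal B$ is a total class with countably many labels.*

When all labels equal $1$, a benchmark is described by the set of points on which it errs. The task is then to choose a set of nearly minimum mass from a given family, using draws from a distribution $Q$ on the domain. We work with this formulation until the end of the proof.

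A *block* is a finite set divided into $q=2^i$ *parts*, where $i\ge1$. Each part carries a family of its subsets. The learner chooses one part and one set from that part's family. We write $p$ for the minimum mass of such a set. The distribution $Q$ may also have mass outside the block.

Some part has mass at most $1/q$, so a block is easy at accuracies much coarser than $1/q$. We make it hard at accuracies just below $1/q$, and then combine blocks over all $i$. Combining hard instances at decreasing scales also underlies the slow rates of Lechner and Ben-David (2024). To obtain a prescribed rate, we must additionally control the cost of each block at every finer accuracy.

Upper bounds in this section are stated with a parameter $\kappa$. They hold with $\kappa=2$ for all distributions, and with $\kappa=1$ for distributions with $p=0$. We assume $0<\epsilon,\delta\le1/2$ throughout, and $C_0$ denotes a sufficiently large absolute constant divisible by $4$.

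Both lower bounds use the following observation.

**Observation 1** *Give each of $q=2^i$ parts $u\ge C_0i/4$ slots. Draw $n\le qu/8$ slots uniformly with replacement. With probability at least $3/4$, every part has at least $u/2$ undrawn slots.*

**Proof** The number of draws in one part is binomial with mean at most $u/8$. Chernoff's bound and a union bound give failure probability at most $2^i(e/4)^{u/2}\le1/4$. ∎

### 4.1. Blocks that determine the randomized rate

We need a family on $N$ points that requires order $N$ examples at constant accuracy, but costs only about $N/\epsilon+1/\epsilon^2$ examples at accuracy $\epsilon$. The usual bound $N/\epsilon^2$ is too large to produce rates with long linear stretches.

A random code has the required property because, under every distribution, few of its members are nearly optimal. The proof compares a random subset of the cube with halfspaces, as in the study of random $0/1$ polytopes (Dyer et al., 1992).

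**Lemma 14** *For every $N\ge C_0$ divisible by $4$, there is a family $\mathcal C_N$ of subsets of $[N]$ with these properties:*

1. *Every member has at least $N/10$ elements.*
2. *Every set of at most $N/4$ elements is disjoint from some member.*
3. *Let $w$ be nonnegative weights on $[N]$, let $\tau>0$, and let $0<\eta\le1$. If every member has weight at least $(1-\eta)\tau$, then at most $3N^3\eta^{-1}(e/\eta)^{\eta N}$ members have weight at most $\tau$.*

**Proof** Include each subset of $[N]$ independently with probability $\rho=2^{-N/2}$. There are at most $2^{0.47N}$ sets with fewer than $N/10$ elements, so property 1 holds with probability tending to one.

A *threshold family* is a family of the form $\{E\subseteq[N]:w(E)\le\tau\}$. Strict inequalities define the same collection of families. Halfspaces in $\mathbb R^N$ have VC dimension $N+1$, so Sauer's lemma bounds the number of threshold families by $2^{(N+1)^2}$.

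For a fixed threshold family $\mathcal T$, let $W=|\mathcal C_N\cap\mathcal T|$. Then $\Pr[W=0]\le e^{-\rho|\mathcal T|}$. Also $\mathbb E2^W\le e^{\rho|\mathcal T|}$, which gives $\Pr[W>2\rho|\mathcal T|+N^3]\le2^{-N^3}$. By a union bound, with probability tending to one, every threshold family satisfies
$$\mathcal C_N\cap\mathcal T=\emptyset\quad\Longrightarrow\quad\rho|\mathcal T|<N^3,\tag{3}$$
$$|\mathcal C_N\cap\mathcal T|\le2\rho|\mathcal T|+N^3.\tag{4}$$
Fix an outcome satisfying property 1, (3) and (4).

The sets avoiding a given set of at most $N/4$ points form a threshold family of size at least $2^{3N/4}$. Since $2^{N/4}\ge N^3$, property 2 follows from (3).

Property 3 is trivial for $\eta=1$. For $\eta<1$, let
$$\mathcal T_0=\{E:w(E)<(1-\eta)\tau\},\qquad \mathcal T_1=\{E:w(E)\le\tau\},\qquad r=\lfloor\eta N\rfloor+1.$$
By the hypothesis and (3), $\rho|\mathcal T_0|<N^3$. From any $E\in\mathcal T_1$, remove the $r$ heaviest elements, or all elements if there are fewer. The remaining weight is at most $(1-r/N)\tau<(1-\eta)\tau$, so the remaining set lies in $\mathcal T_0$. Consequently,
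$$|\mathcal T_1|\le|\mathcal T_0|\sum_{j\le r}\binom Nj\le|\mathcal T_0|\,\eta^{-r}(1+\eta)^N\le|\mathcal T_0|\,\eta^{-1}(e/\eta)^{\eta N}.$$
Applying (4) to $\mathcal T_1$ proves property 3. ∎

A *code block* has $q=2^i$ parts, each a copy of $[N]$ carrying the family $\mathcal C_N$. Here $N\ge C_0i$ is divisible by $4$.

**Lemma 15** *A code block has the following properties.*

1. *Minimizing empirical mass returns a set of mass at most $p+\epsilon$, with probability at least $1-\delta$, using*
$$O\left(\frac N\epsilon\log\frac1\epsilon+\epsilon^{-\kappa}\log\frac q{\epsilon\delta}\right)$$
*examples.*
2. *For every randomized learner using $n\le qN/32$ examples, there is a distribution on the block with $p=0$ under which its output has mass at least $1/(40q)$ with probability at least $1/2$.*

**Proof** For the upper bound, consider the scales $\Delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ below $1$. At scale $\Delta$, put $\tau=p+2\Delta$ and $\eta=2\Delta/\tau$. Then $(1-\eta)\tau=p$ and $\eta\ge\epsilon$. If $p=0$, then $\eta=1$. In both regimes, $\epsilon\eta\ge\epsilon^\kappa$.

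Apply Lemma 14 to each part, with weights given by $Q$. The number of sets with mass in $(p+\Delta,p+2\Delta]$ is at most
$$\frac{3qN^3}{\epsilon}\exp\big(\eta N\ln(e/\epsilon)\big).$$
By Lemma 6, each is selected with probability at most $\exp(-n\Delta^2/(4\tau))\le\exp(-n\epsilon\eta/8)$. If $n\ge16N\ln(e/\epsilon)/\epsilon$, summing over the scales bounds the failure probability by
$$\log(2/\epsilon)\,\frac{3qN^3}{\epsilon}\exp(-n\epsilon^\kappa/16).$$
This is at most $\delta$ once $n$ exceeds a constant times $\epsilon^{-\kappa}\log(qN/(\epsilon\delta))$. The inequality $\ln N\le\ln(1/\epsilon)+\epsilon N$ gives the stated bound.

The lower bound hides the support, as in Daniely and Shalev-Shwartz (2014) and Lemma 7 of Ashkezari and Urner (2025). Give each part $u=N/4$ slots, and fill them independently with uniform points of that part. Let $Q$ choose a uniform slot and return its point. By property 2 of Lemma 14, $p=0$.

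Condition on the drawn slots, their contents, and the learner's coins, and suppose that the event of Observation 1 holds. The output is now fixed. In the part it uses, at least $u/2$ undrawn slots still contain independent uniform points. Each lies in the output with probability at least $1/10$. By Chernoff's bound, at least $u/40$ of them do, except with probability $e^{-u/160}\le1/4$.

Thus the output has mass at least $1/(40q)$ with probability at least $9/16$, averaged over the contents of the slots. Some fixed choice of contents achieves this probability. ∎

### 4.2. Blocks that determine the deterministic rate

The second kind of block must have a prescribed cost for deterministic learners and a small cost for randomized ones. It is built from finite tournaments in which every small set of vertices is beaten by a single vertex (Erdős, 1963).

Let $q=2^i$, $h\ge C_0i$, and $m=qh$. Construct disjoint *levels* $Z_1,\dots,Z_m$ recursively. Put
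$$k_j=\Big(m+\sum_{l<j}|Z_l|\Big)^m.$$
Choose a tournament on a finite ordered set $V_j$ in which every set of at most $k_j^2$ vertices is beaten by some vertex. The points of $Z_j$ are the subsets of $V_j$ of size at most $k_j$, tagged with the index $j$. Note that $|V_j|>k_j^2$. Also $|Z_j|\ge2^{k_j}$, which implies $k_j\ge2^j$.

We call a vertex $v\in V_j$ an *option* at level $j$. Its error set is $\{z\in Z_j:v\in z\}$.

A *tournament block* groups these levels into $q$ parts of $h$ levels each. A member of a part's family is obtained by choosing one option at each of its levels and taking the union of their error sets. The resulting set determines the part and the options.

**Lemma 16** *A tournament block has the following properties.*

1. *A randomized learner can find a set of mass at most $p+\epsilon$, with probability at least $1-\delta$, using $O\big(\epsilon^{-\kappa}\log^2(q/(\epsilon\delta))\big)$ examples. A deterministic learner can do so with $O(h/(\epsilon\delta))$ additional examples.*
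2. *For every deterministic learner using $n\le qh/8$ examples, there is a distribution on the block with $p=0$ under which its output has mass at least $1/(2q)$ with probability at least $3/4$.*

**Proof** Put $\theta=\lceil16/(\epsilon\delta)\rceil$ and $w_j=Q(Z_j)$. Call level $j$ *large* if $k_j\ge\theta$, and *small* otherwise. For the analysis, fix a part containing a set of mass $p$. The learner will choose one option at each large level and then search over the remaining choices.

*Large levels.* The randomized learner chooses a uniform option. Its expected error mass at level $j$ is at most $w_jk_j/|V_j|\le w_j/\theta$.

The deterministic learner draws $n_1=h\theta$ examples. If $n_j$ of them fall in level $j$, it keeps the first $r=\min\{n_j,k_j\}$ of those. Their union contains at most $k_j^2$ vertices, and the learner chooses the first vertex that beats this union.

This rule makes at most one leave-one-out error on any $r+1$ points $z_1,\dots,z_{r+1}\in Z_j$. Indeed, let $v_a$ be the option chosen without $z_a$. If $v_a\in z_a$ and $v_b\in z_b$ with $a\ne b$, then $v_a$ and $v_b$ beat each other, which is impossible. By exchangeability, the expected error mass given $n_j$ is at most $w_j/(r+1)$.

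Since $n_j$ is binomial, $w_j\mathbb E[1/(n_j+1)]\le1/n_1$. The expected error mass at level $j$ is therefore at most $w_j/\theta+1/n_1$.

For either learner, the expected total error mass on the large levels of the fixed part is at most $2/\theta$. By Markov's inequality, that mass is at most $\epsilon/4$ with probability at least $1-\delta/2$.

*Small levels.* At each small level, retain the first $\min\{|V_j|,\theta^2\}$ options. Either all options are retained, or averaging gives a retained option with error mass at most $w_jk_j/\theta^2\le w_j/\theta$. This restriction increases the best total error mass by at most $1/\theta\le\epsilon/4$.

There are at most $\log\theta$ small levels. Choosing a part and retained options for its small levels thus gives at most $q\theta^{2\log\theta}$ candidates. With probability at least $1-\delta/2$, one has mass at most $p+\epsilon/2$. Apply Lemma 6 to fresh examples, with accuracy $\epsilon/2$ and failure probability $\delta/2$. This proves the first claim.

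*Lower bound.* Fix a deterministic learner using $n\le m/8$ examples. We choose points $z_j\in Z_j$ in the order $j=m,m-1,\dots,1$. This backward selection is a finite analogue of the cardinality argument of Ben-David et al. (2019).

Given $z_{j+1},\dots,z_m$, let
$$W_j=Z_1\cup\dots\cup Z_{j-1}\cup\{z_{j+1},\dots,z_m\}.$$
Run the learner on every sequence in $W_j^n$. Let $z_j$ be the set of options that it uses at level $j$, over all runs in which it selects the part containing that level. There are at most $|W_j|^n\le k_j$ such options, so $z_j\in Z_j$.

Let $Q$ be uniform on $z_1,\dots,z_m$. Every level has an option outside $z_j$, so $p=0$. A sample from $Q$ that misses $z_j$ belongs to $W_j^n$. Hence the output contains every undrawn point $z_j$ of the part it selects. Observation 1, with the levels as slots, completes the proof. ∎

### 4.3. Combining the blocks

**Proof** [Proof of Theorem 13] For each $i\ge1$, take a code block and a tournament block, each with $2^i$ parts, and with parameters
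$$N_i=C_0i\left\lceil\frac{f(2^i)}{2^i}\right\rceil,\qquad h_i=C_0i\left\lceil\frac{g(2^i)}{2^i}\right\rceil.$$
Let $\mathcal X$ be the disjoint union of all blocks and one additional point $x_0$. Number the parts of each block, and fix a default set in every part's family.

Let $\mathcal E$ consist of the unions of one set from each block, subject to one restriction: for some $c$, all but finitely many blocks contribute the default set of their $c$-th part. The family $\mathcal E$ is countable.

Call $Q$ *avoidable* if $\inf_{E\in\mathcal E}Q(E)=0$. In that case every block has minimum mass zero. We first bound the cost of finding $E\in\mathcal E$ whose mass is within $1/t$ of the infimum.

*Lower bounds.* For $t\ge128$, choose $i\ge1$ with $t/128<2^i\le t/64$. Then $2^{-i}/40>1/t$. By Lemma 15, randomized learners need more than
$$2^iN_i/32\ge f(2^i)\ge f(t/128)$$
examples. By Lemma 16, deterministic learners need more than $2^ih_i/8\ge g(t/128)$ examples. The hard distributions are avoidable in both cases.

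*Upper bounds.* Set
$$I=\lceil\log t\rceil+2,\qquad\epsilon=\frac1{4It},\qquad\delta=\frac1{8(2I+1)}.$$
On each of the $2I$ blocks with $i\le I$, run the learner from Lemma 15 or Lemma 16 with these parameters. All blocks use the same sample.

For $1\le c\le2^I$, let $F_c$ be the union of the default sets in the $c$-th parts of all remaining blocks. The sets $F_c$ are disjoint, so one has mass at most $2^{-I}$. By Lemma 6, $O(t\log t)$ examples suffice to find one with mass at most $2^{1-I}\le1/(2t)$, except with probability $\delta$.

Return the union of all chosen sets, which belongs to $\mathcal E$. The sum of the block minima is at most $\inf_{E\in\mathcal E}Q(E)$. Thus, with probability at least $7/8$, the output exceeds that infimum by at most $2I\epsilon+1/(2t)=1/t$.

Since $2^I\le8t$, superlinearity gives $N_i=O(If(8t)/t)$ and $h_i=O(Ig(8t)/t)$ for $i\le I$. Using $f\le g$, the randomized and deterministic sample sizes are respectively
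$$O\big((f(8t)+t^\kappa)\log^4t\big)\qquad\text{and}\qquad O\big((g(8t)+t^\kappa)\log^4t\big).\tag{5}$$
Here $\kappa=2$ for arbitrary distributions and $\kappa=1$ for avoidable ones.

*The four forms.* For $E\in\mathcal E$ and a symbol $a\ne1$, let $h_E^a$ equal $a$ on $E$ and $1$ elsewhere. In each form below, an avoidable distribution with all labels equal to $1$ is source-realizable, and the benchmark indexed by $E$ has loss $Q(E)$. The lower bounds therefore apply. It remains to check the upper bounds.

1. Let $\mathcal S$ contain only the constant function $1$, and let $\mathcal B=\{h_E^0:E\in\mathcal E\}$. Use (5) with $\kappa=2$. The assumption $f(t)\ge t^2$ absorbs the extra term.

2. Let $\mathcal S=\mathcal B=\{h_E^\star:E\in\mathcal E\}$. A source-realizable distribution has all labels equal to $1$ and an avoidable marginal. Use (5) with $\kappa=1$.

3. Let $\mathcal S=\{h_E^2:E\in\mathcal E\}$ and $\mathcal B=\{h_E^0:E\in\mathcal E\}$. Given a source-realizable $P$, replace every example labeled $2$ with $(x_0,1)$, and call the resulting marginal $Q$. It is avoidable because $Q(E)\le\mathcal L_P(h_E^2)$. Since $\mathcal L_P(h_E^0)=P(y=2)+Q(E)$, we can use (5) with $\kappa=1$.

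4. Following Daniely and Shalev-Shwartz (2014), give each $E$ a private label $\ell(E)\ge2$, and let $\mathcal S=\mathcal B=\{h_E^{\ell(E)}:E\in\mathcal E\}$. If a private label appears in the sample, return the hypothesis it identifies, which has zero loss. Otherwise, use the learner from (5) with $\kappa=1$ and accuracy $1/(2t)$.

   If private labels have mass greater than $1/(2t)$, then $\lceil6t\rceil$ examples reveal one with probability at least $7/8$. If their mass is at most $1/(2t)$, condition on seeing none. The examples are then independent draws from $P(\cdot\mid y=1)$, whose marginal is avoidable. With probability at least $7/8$, the resulting loss under $P$ is at most $1/(2t)+1/(2t)$. ∎

## 5. Conclusion

Over countable domains, and at the resolution of Definition 4, finite benchmark-proper rates are subject to exactly three constraints. Randomization cannot hurt, rates are superlinear, and total binary classes have a gap between the linear and quadratic rates. For properly learnable total binary pairs, the mutual star condition of Ashkezari and Urner exactly identifies the pairs without a linear rate. With partial classes or a third label, pairs without mutual stars can have any superlinear rate.

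The classification says which rates occur. Beyond the linear and quadratic cases, it does not give a dimension that computes the rate of a given pair. We have also not determined the exact logarithmic factors or the behavior over uncountable domains.

## Appendix A. Background Results

**The $\epsilon$-net theorem** (Blumer et al., 1989). For a family of sets of VC dimension $d$, a sample of size $O((d\log(2/\epsilon)+\log(2/\delta))/\epsilon)$ meets every member of mass greater than $\epsilon$, with probability at least $1-\delta$.

**Sauer's lemma.** A family of VC dimension $d$ has at most $(M+1)^d$ traces on $M$ points.

**Exact sampling** (Knuth and Yao, 1976). A distribution on a countable set with entropy $H$ bits can be sampled exactly using at most $H+2$ fair bits in expectation. A positive integer-valued random variable with mean $\mu$ has entropy at most $\log(e\mu)$, because the geometric distribution maximizes entropy for a given mean.

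**Tournaments** (Erdős, 1963). For every $a$, there is a finite tournament in which, for each set of at most $a$ vertices, some vertex beats all its members. A random tournament on $v>a$ vertices fails to have this property with probability at most $v^a(1-2^{-a})^{v-a}$, which tends to zero as $v\to\infty$.
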